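# Posterior Cluster Counts and Sphere Packing in Countable Normal Location Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of clusters $\kappa$ under the posterior of the conjugate Dirichlet process mixture of Normals in $\mathbb R^d$, with known covariance and fixed hyperparameters. For any $n$ observations within distance $r\ge\sqrt{\log n}$ of the prior mean, $\kappa=O(r^{2d})$ with high posterior probability. Suppose next that the data come from a Normal location mixture. If the mixing distribution is sub-Gaussian and dominates a multiple of a Normal density, then $\kappa$ has exact order $(\log n)^d$. If its tail density is $\exp\{-(b+o(1))\|\theta\|^p\}$ with $0<p<2$, and an analyticity condition holds, then $\kappa/(\log n)^{d/2+d/p}$ converges to a constant that we bracket by two sphere-packing bounds. The bounds agree in dimensions 1, 8 and 24. In these dimensions, near a typical point of the range of the data, the centroids asymptotically form a scaled copy of $\mathbb Z$, $E_8$ or the Leech lattice.

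## 1 Introduction

Ng and Newton (n.d.) approximate the posterior of a Dirichlet process mixture (DPM) by minimizing randomly weighted versions of DP-rich, an objective that adds a rich-gets-richer term to DP-means (Kulis and Jordan, 2012). In their experiments, one input still comes from MCMC: the cluster penalty is tuned until the number of clusters matches its posterior mean. This paper asks how large the posterior number of clusters is, and where the clusters lie.

Under the prior, $\kappa\sim\alpha_0\log n$ (Korwar and Hollander, 1973). Posterior theory has concentrated on data from a finite mixture. There $\kappa$ is inconsistent for the number of components (Miller and Harrison, 2014) and grows logarithmically (Ascolani, 2026). Ohn and Lin (2023) and Ascolani et al. (2023) study the effect of varying or randomizing $\alpha_0$. Yang et al. (2019) raise the question of the growth rate when there are infinitely many components. The prior-mass method of Ghosal and van der Vaart (2001) yields polylogarithmic upper bounds, but we know of no matching bounds for a continuous mixing distribution.

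The closest results are not Bayesian. Polyanskiy and Wu (2020) show that the univariate nonparametric maximum likelihood estimator has $O(\log n)$ atoms for sub-Gaussian data. Ma et al. (2024) determine, up to constant factors, how many atoms are needed to approximate classes of univariate Normal mixtures.

We first prove an upper bound that holds for every data set, and show that its order is attained under Gaussian tails. For a class of heavier analytic tails, we obtain the limit of the rescaled count and the limiting spatial distribution of the centroids. In three particular dimensions we also identify their local arrangement. The prior and the sampling distribution do not depend on $n$.

## 2 Main results

### 2.1 Model and probability space

The model is

$$
y_i\mid\theta_i\sim N_d(\theta_i,I),\qquad \theta_i\mid G\overset{iid}{\sim}G,\qquad G\sim DP(\alpha_0H),\qquad H=N_d(0,I/\xi_0), \tag{2.1}
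$$

with $d$, $\alpha_0$ and $\xi_0$ fixed. A known covariance $\Sigma$ with base measure $N_d(\mu_0,\Sigma/\xi_0)$ reduces to (2.1) by an affine map. The distinct values among the $\theta_i$ are the centroids $\mu_1,\dots,\mu_\kappa$, with cluster sizes $n_1,\dots,n_\kappa$. We write $\kappa(B)$ for the number of centroids in $B$, and $\Pi_n$ for the posterior of $(G,\theta_1,\dots,\theta_n)$.

Let $\phi_s$ be the $N_d(0,s^2I)$ density, and put

$$
\phi=\phi_1,\quad f_G=\phi*G,\quad G_n=\frac1n\sum_{i=1}^n\delta_{\theta_i},\quad h(f,f')=\|\sqrt f-\sqrt{f'}\|_2,\quad L=\log n .
$$

When the data are random, they are i.i.d. from $f_*=f_{G_*}$. Then $P$ denotes the joint law of the data and of one posterior draw for each $n$, and "w.h.p." means with $P$-probability tending to one. The positive constants $c,C$ do not depend on $n$. The Fourier transform is $\hat\psi(\omega)=\int e^{-i\omega\cdot x}\psi(x)\,dx$.

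### 2.2 Orders of growth

**Theorem 2.1 (Upper bound for arbitrary data).** *There is $C=C(d,\alpha_0,\xi_0)$ such that, for all $n\ge3$, all $r\ge\sqrt L$ and all data with $\max_i\|y_i\|\le r$,*

$$
\Pi_n(\kappa>Cr^{2d})\le C/n .
$$

Thus $\kappa=O(L^d)$ for samples from any sub-Gaussian distribution, whether or not the model is correct.

**Theorem 2.2 (Gaussian tails).** *Suppose that, for some $c_*,C_*>0$, we have $\int e^{c_*\|\theta\|^2}dG_*<\infty$ and $G_*(d\theta)\ge c_*e^{-C_*\|\theta\|^2}d\theta$. Then $cL^d\le\kappa\le CL^d$ w.h.p.*

This covers $N_d(0,s^2I)$ data for every $s>1$.

### 2.3 Exact asymptotics

**Assumption A.** Outside some ball, $G_*$ has a density $g=e^{-V}$ with $V(\theta)/\|\theta\|^p\to b$ as $\|\theta\|\to\infty$, where $b>0$ and $0<p<2$. For some $r_0,c>0$, the function $V$ extends holomorphically to

$$
\{z\in\mathbb C^d:\ \|\operatorname{Re}z\|>r_0,\ \|\operatorname{Im}z\|<c\|\operatorname{Re}z\|\}
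$$

and satisfies $|V(z)|\le C\|z\|^p$ there.

Examples are the Laplace and logistic distributions, and $g\propto e^{-b\|\theta\|^p}$ in any dimension. Inside the ball $G_*$ is arbitrary and may have atoms.

We call a positive Radon measure $m$ on $\mathbb R^d$ a *quadrature* if $\int\psi\,dm=\int\psi\,dx$ for every Schwartz function $\psi$ whose Fourier transform is supported in the open unit ball. Let $N(t)$ be the least number of support points that a quadrature can have in $(0,t)^d$. Define

$$
\gamma_d=\sup_{t>0}N(t)/t^d,\qquad R=(L/b)^{1/p},\qquad K_n=R^dL^{d/2}.
$$

Let $\delta_d^{\rm lat}$ be the largest center density of a lattice sphere packing. Let $\delta_d^{\rm LP}$ be the linear programming bound of Cohn and Elkies (2003), recalled in Section 5.

**Theorem 2.3 (Exact law for the number of clusters).** *Under Assumption A,*

$$
\nu_n:=\frac1{K_n}\sum_{k=1}^\kappa\delta_{\mu_k/R}\ \longrightarrow\ \nu:=\gamma_d\,(1-\|x\|^p)_+^{d/2}\,dx
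$$

*weakly as finite measures, in $P$-probability. In particular,*

$$
\frac{\kappa}{(\log n)^{d/2+d/p}}\ \overset{P}{\longrightarrow}\ \gamma_d\,\frac{\pi^{d/2}\,\Gamma(1+d/p)}{b^{d/p}\,\Gamma(1+d/p+d/2)} .
$$

*The constant satisfies*

$$
0<\frac{(4\pi)^{-d}}{\delta_d^{\rm LP}}\le\gamma_d\le\frac{(4\pi)^{-d}}{\delta_d^{\rm lat}} . \tag{2.2}
$$

*For $d\in\{1,8,24\}$ it equals $(2\pi r_d)^{-d}$, where $r_1=1$, $r_8=\sqrt2$ and $r_{24}=2$.*

For instance, a standard Laplace or logistic mixing distribution on the line gives $\kappa\sim\frac{2}{3\pi}(\log n)^{3/2}$, whatever the values of $\alpha_0$ and $\xi_0$. By the numerical bounds of Cohn and Elkies (2003), the two sides of (2.2) differ by less than 0.01% for $d=2$ and 6% for $d=3$.

The mechanism is as follows. Near $\theta$, the data reveal frequency $\omega$ of the mixing distribution when $ng(\theta)e^{-\|\omega\|^2}$ is large. The centroids must reproduce $g$ at all such frequencies, so locally they form a rescaled quadrature. The base measure charges $\xi_0\|\theta\|^2/2\gg\log n$ for a typical centroid. This dominates the other costs of adding one, so the posterior uses as few as it can.

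To describe the local arrangement, extend $g$ to a positive function on $\mathbb R^d$. For $\|x\|<1$ put $\Omega_x=\{L(1-\|x\|^p)\}^{1/2}$ and

$$
\zeta_n^x=\sum_{k}\delta_{\Omega_x(\mu_k-Rx)},\qquad
m_n^x=\frac{\Omega_x^d}{g(Rx)}\sum_k\frac{n_k}{n}\,\delta_{\Omega_x(\mu_k-Rx)} . \tag{2.3}
$$

Let $\Lambda_1=\mathbb Z$, let $\Lambda_8=E_8$, and let $\Lambda_{24}$ be the Leech lattice, each with covolume one.

**Theorem 2.4 (Lattice order).** *Adopt Assumption A with $d\in\{1,8,24\}$. Let $X$ be uniform on the unit ball and independent of everything else. Let $\mathcal C$ be the set of pairs $(\zeta,\zeta/\gamma_d)$ in which $\zeta$ is the counting measure of a congruent copy of $2\pi r_d\Lambda_d$. Then, in a metric for the vague topology, the distance from $(\zeta_n^X,m_n^X)$ to $\mathcal C$ tends to zero in probability.*

At such a location, neighboring clusters therefore have asymptotically equal sizes, despite the rich-gets-richer prior.

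### 2.4 Comparison with DP-rich

The unweighted DP-rich objective for a partition $\mathcal C_1,\dots,\mathcal C_\kappa$ is

$$
\sum_{k}\sum_{i\in\mathcal C_k}\|y_i-\mu_k\|^2+\lambda_1\kappa-\lambda_2\sum_k\log\Gamma(n_k). \tag{2.4}
$$

The next observation is in the spirit of Rajkowski's (2019) analysis of the posterior mode.

**Lemma 2.5 (Cluster count of DP-rich).** *If $\lambda_1\ge0$, $\lambda_2>0$ and $\max_i\|y_i\|\le r$, every global minimizer of (2.4) has at most $C_d(1+r/\sqrt{\lambda_2})^d$ clusters.*

*Proof.* The centroids lie in $B(0,r)$. It suffices to show that a set of diameter $\delta$ with $2\delta^2<\lambda_2\log2$ cannot contain three of them. If all three clusters are singletons, merging them costs at most $2\delta^2$ and gains at least $\lambda_2\log 2$. Otherwise two of them have sizes $a$ and $a'$ with $a\ge\max(a',2)$. Merging these costs at most $a'\delta^2$ and gains at least $\lambda_2\log\{a'\binom{a+a'-1}{a'}\}\ge\lambda_2a'\log2$. □

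In the settings of Theorems 2.2 and 2.3, with $\lambda_2$ fixed, the minimizer thus falls short of the posterior count by a factor of order at least $(\log n)^{d/2}$, however $\lambda_1\ge0$ is calibrated.

## 3 Details of the upper bound

Lindsay (1983) uses Carathéodory's theorem to bound the support of a likelihood maximizer. To treat a posterior, we use the same reduction as a change of variables. The first lemma holds for any kernel.

**Lemma 3.1 (Carathéodory bound for the posterior).** *Let $n\ge3$. Consider a DPM with a diffuse base measure $\varrho$ of total mass $a\le\alpha_0$, and with $n'\le n$ observations having bounded positive likelihood functions $k_i(\theta)$. Suppose that a $D$-dimensional space $\mathcal V$ of measurable functions contains the constants, and contains functions $\tilde k_i$ with $|\tilde k_i/k_i-1|\le1/n$. Then the posterior probability of $\{\kappa>C(D+L)\}$ is at most $Cn^{-3}$, where $C=C(\alpha_0)$.*

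*Proof of Lemma 3.1.* Replacing $k_i$ with $\tilde k_i$ changes posterior probabilities by a bounded factor, so we assume $k_i\in\mathcal V$.

Let $T\sim\mathrm{Gamma}(a+n')$ be independent of the posterior draw, and set $M=TG$. Given the $\theta_i$, the measure $M$ is a gamma process with base measure $\varrho+\sum_i\delta_{\theta_i}$. Its masses at the centroids are independent $\mathrm{Gamma}(n_k)$ variables, each at least one with probability at least $1/e$. Let $J$ count the atoms of $M$ of mass at least one. The median of $\mathrm{Bin}(4k,1/e)$ is at least $k$, so

$$
\Pr(\kappa\ge4k)\le2\Pr(J\ge k). \tag{3.1}
$$

Marginally, $M$ has density proportional to $\prod_iM(k_i)$ with respect to the prior gamma process, whose atoms form a Poisson process with intensity $w^{-1}e^{-w}dw\,\varrho(d\theta)$. Condition on the part $M_0$ made of atoms of mass below one. For a finite measure $\eta$ with total mass $|\eta|$, put

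$$
\mathscr L(\eta)=e^{-|\eta|}\prod_i(M_0+\eta)(k_i).
$$

Then $\Pr(J=k\mid M_0)=Z_k/\sum_jZ_j$, where

$$
Z_k=\frac1{k!}\int_{w_j\ge1}\mathscr L\Big(\sum_{j=1}^kw_j\delta_{\vartheta_j}\Big)\prod_{j=1}^k\frac{dw_j}{w_j}\,\varrho(d\vartheta_j).
$$

Let $Z_k'$ be the same integral restricted to $\max_jw_j\le n^4$, and let $\Phi$ be the vector of functions in a basis of $\mathcal V$. Note that $\mathscr L(\eta)$ depends only on $\eta(\Phi)$, and that $\mathscr L(\eta)\le e^{|\eta'|}\mathscr L(\eta+\eta')$ for $\eta'\ge0$.

For given $(w,\vartheta)$, minimize $\sum_jv_j/w_j$ over $v\ge0$ subject to $\sum_jv_j\Phi(\vartheta_j)=\sum_jw_j\Phi(\vartheta_j)$. The value is at most $k$. It is attained at a basic solution, supported in a set $S$ for which $\{\Phi(\vartheta_j)\}_{j\in S}$ is a basis of the span of all the $\Phi(\vartheta_j)$. Write $s=|S|\le D$ and $u_j=v_j+1$ for $j\in S$. Since $\sum_Su_j/w_j\le k+s$, the AM–GM inequality and the properties of $\mathscr L$ give

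$$
\prod_{j\in S}\frac1{w_j}\le e^k\prod_{j\in S}\frac1{u_j},\qquad
\mathscr L\Big(\sum_{j=1}^kw_j\delta_{\vartheta_j}\Big)\le e^s\mathscr L\Big(\sum_{j\in S}u_j\delta_{\vartheta_j}\Big).
$$

For fixed $\vartheta$, $S$ and $w_{S^c}$, the map $w_S\mapsto u$ is a translation, and $u\in[1,\infty)^S$. We change variables, integrate out the atoms outside $S$, and sum over the $\binom ks$ choices of $S$. This yields

$$
Z_k'\le\sum_{s\le\min(D,k)}e^{k+s}\,\frac{(4\alpha_0L)^{k-s}}{(k-s)!}\,Z_s .
$$

If $k\ge\max(2D,8e^7\alpha_0L)$, every coefficient is at most $e^{2k}(8e\alpha_0L/k)^{k/2}\le e^{-k}$. For such $k$,

$$
\Pr(J\ge k)\le2e^{-k}+\Pr(T>n^4)\le2e^{-k}+(\alpha_0+n)n^{-4}.
$$

Require also $k\ge3L$, and apply (3.1). □

**Lemma 3.2 (Local rank of the Normal kernel).** *Let $B$ be a ball of radius $r\ge\sqrt L$.*

*(a) For any data and any Borel set $B'\subset B$,*

$$
\Pi_n\{\kappa(B')>Cr^{2d},\ \text{and } y_i\in B\text{ whenever }\theta_i\in B'\}\le Cn^{-3}.
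$$

*(b) For any finite measure $\eta$ on a closed cube of side $\sqrt L$, there is a measure $\eta'$ on that cube with the same mass and at most $CL^d$ atoms, such that $\|f_\eta-f_{\eta'}\|_1\le Cn^{-2}|\eta|$.*

*Proof of Lemma 3.2.* Use coordinates centered at the center of $B$, and write $\phi(y-\theta)=\phi(y)e^{-\|\theta\|^2/2}e^{y\cdot\theta}$. Replace the last factor with its Taylor polynomial of degree $\lceil10r^2\rceil$. For $y,\theta\in B$, the relative error is at most $e^{2r^2}(e/10)^{10r^2}\le n^{-10}$. These approximants and the constants span a space $\mathcal V$ of functions of $\theta$, with dimension at most $Cr^{2d}$.

For (a), condition on $\mathcal I=\{i:\theta_i\in B'\}$. The Pólya urn law is proportional to a product over clusters. Hence $(\theta_i)_{i\in\mathcal I}$ follows the DPM posterior with base measure $\alpha_0H|_{B'}$ and data $(y_i)_{i\in\mathcal I}$. If these data lie in $B$, Lemma 3.1 applies.

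For (b), take $B$ concentric with the cube and $r=C\sqrt L$. By Carathéodory's theorem, choose $\eta'$ to agree with $\eta$ on $\mathcal V$. This controls the error on $B$. For large $C$, both mixtures have mass at most $n^{-2}|\eta|$ outside $B$. □

*Proof of Theorem 2.1.* Given the partition, each centroid is Normal with mean in $B(0,r)$ and covariance at most $I$. All centroids therefore lie in $B(0,Cr)$, except with probability $C/n$. Apply Lemma 3.2(a) with $B'=B=B(0,Cr)$. □

## 4 Details of posterior concentration

This section follows Ghosal and van der Vaart (2001), but keeps the exact contribution of the base measure. We assume only that $\int e^{c\|\theta\|^q}dG_*<\infty$ for some $c,q>0$. In particular, $\max_i\|y_i\|\le L^C$ w.h.p. Let $\Pi$ denote the prior.

**Lemma 4.1 (Marginal likelihood).** *Let $\tilde G_n$ be deterministic probability measures with $J_n\le L^C$ atoms $a_j\in B(0,L^C)$, such that $h^2(f_*,f_{\tilde G_n})=o(1/n)$. For a sufficiently large constant $C_0$, put*

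$$
\Delta_n=\frac{\xi_0}2\sum_j\|a_j\|^2+C_0J_nL .
$$

*Then $\int\prod_i(f_G/f_*)(y_i)\,d\Pi\ge e^{-\Delta_n}$ w.h.p. Consequently, events concerning $(G,\theta_1,\dots,\theta_n)$ with prior probability $o(e^{-\Delta_n})$ have $P$-probability tending to zero.*

*Proof of Lemma 4.1.* In a grid of mesh $n^{-2}$, let $Q_j$ be the cubes that contain atoms, and put $p_j=\tilde G_n(Q_j)$. Represent $G$ as a normalized gamma process $M$. Consider the event that $M(Q_j)\in[p_j,p_j+n^{-2}]$ for all $j$ and that the remaining mass is at most $n^{-2}$. For $a\le1$, the $\mathrm{Gamma}(a)$ density is at least $ca$ on $(0,2]$. The event therefore has probability at least

$$
cn^{-2\alpha_0}\prod_j\{cn^{-2}\alpha_0H(Q_j)\}\ge e^{3-\Delta_n}.
$$

On this event, $f_G(y)\ge e^{-2/n}f_{\tilde G_n}(y)$ for $\|y\|\le L^C$. Moreover, $\prod_i(f_{\tilde G_n}/f_*)(y_i)\to1$ in probability, since the total variation distance between the two product laws tends to zero. This proves the lower bound.

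For the last assertion, the integral of $\prod_i\phi(y_i-\theta_i)/f_*(y_i)$ over an event has expectation equal to the prior probability of that event. □

**Lemma 4.2 (Hellinger concentration).** *W.h.p., $h^2(f_*,f_G)+h^2(f_*,f_{G_n})\le L^C/n$.*

*Proof of Lemma 4.2.* Truncate $G_*$ to a ball of polylogarithmic radius and apply Lemma 3.2(b) cube by cube. This gives measures to which Lemma 4.1 applies, with $\Delta_n\le L^{C_1}$.

Let $\mathcal G=\{G:G(\|\theta\|>L^{C_1})\le1/n\}$. By Markov's inequality, $\Pi(\mathcal G^c)\le nH(\|\theta\|>L^{C_1})=o(e^{-\Delta_n})$. Apply Lemma 3.2(b) to each $G\in\mathcal G$, and round locations and masses to precision $n^{-2}$. This shows that $\{f_G:G\in\mathcal G\}$ has an $L^1$-net of radius $C/n$ and size $\exp(L^{C_2})$.

The Hellinger tests of Ghosal et al. (2000, Section 7) then have vanishing type I error, and type II error at most $\exp(-cL^{C})$ on $\{G\in\mathcal G:h^2(f_*,f_G)>L^C/n\}$, for large $C$. Together with Lemma 4.1, this proves the bound for $f_G$.

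Given the $\theta_i$, we have $G\sim DP(\alpha_0H+nG_n)$. The Beta moments give

$$
E\{h^2(G,G_n)\mid\theta\}\le\sum_k\frac{E[(G\{\mu_k\}-n_k/n)^2\mid\theta]}{n_k/n}+\frac{\alpha_0}n\le\frac{C\kappa}n .
$$

Theorem 2.1 gives $\kappa\le L^C$ w.h.p., and convolution does not increase Hellinger distance. □

The lower bound in Theorem 2.2 uses the trigonometric moment method of Ma et al. (2024).

*Proof of Theorem 2.2.* The upper bound follows from Theorem 2.1. Let $j=\lfloor\epsilon L\rfloor$, and suppose that $\kappa<j^d$. Then some trigonometric polynomial

$$
T(\theta)=\sum_{k\in\{1,\dots,j\}^d}a_ke^{ik\cdot\theta/\sqrt j},\qquad\sum_k|a_k|^2=1,
$$

vanishes at every centroid. Parseval's identity on $[-\pi\sqrt j,\pi\sqrt j]^d$ gives $\int|T|^2dG_*\ge ce^{-Cj}$.

The frequencies of $|T|^2$ satisfy $\|\omega\|^2\le dj$, and its coefficients have absolute sum at most $j^d$. Also $|\hat G_*(\omega)-\hat G_n(\omega)|\le e^{\|\omega\|^2/2}\|f_*-f_{G_n}\|_1$. On the event of Lemma 4.2, we obtain $ce^{-Cj}\le j^de^{dj/2}n^{-1/2+o(1)}$. This is false for small $\epsilon$ and large $n$. □

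## 5 Details of the quadrature constant

Translates of quadratures are quadratures, so $N(t)\ge\lfloor t/s\rfloor^dN(s)$. Hence $N(t)/t^d\to\gamma_d$. Quadratures with equal masses are known in physics as stealthy configurations (Torquato et al., 2015).

Fix a Schwartz function $\psi_0\ge0$ that is at least one on the unit ball, with $\hat\psi_0$ supported in $B(0,1/2)$. For $\Omega\ge1$, define the rescaling $m_\Omega(B)=\Omega^{-d}m(\Omega B)$.

**Lemma 5.1 (Quadrature error).** *For every quadrature $m$ and $\Omega\ge1$, the measure $m_\Omega$ gives mass at most $C$ to every unit ball. For $0<\beta<1$ and Schwartz $\psi$,*

$$
\Big|\int\psi\,dm_\Omega-\int\psi\,dx\Big|\le C_\beta\sum_{|\iota|\le d+1}\int_{\|\omega\|\ge\beta\Omega}|\partial^\iota\hat\psi(\omega)|\,d\omega .
$$

*Proof of Lemma 5.1.* For the first claim, integrate translates of $\psi_0$. For the second, split $\hat\psi$ with a smooth cutoff that equals one on $B(0,\beta\Omega)$ and is supported inside $B(0,\Omega)$. The low-frequency part is integrated exactly. The other part is bounded at $x$ by a constant times $(1+\|x\|)^{-d-1}$ times the right side, and the first claim applies. □

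Call an even, continuous, integrable function $F$ *admissible* if $\int F>0$, if $F(\omega)\le0$ for $\|\omega\|\ge1$, and if

$$
u(x):=(2\pi)^{-d}\int F(\omega)e^{i\omega\cdot x}d\omega\ge0\quad\text{for all }x.
$$

Then $\delta_d^{\rm LP}$ is the infimum of $2^{-d}F(0)/\int F$ over admissible $F$. It is finite, since the self-convolution of the indicator of $B(0,1/2)$ is admissible.

We use the following published result. For $d\in\{1,8,24\}$ there is an admissible $F$ such that

$$
\frac{u(0)}{F(0)}=(2\pi r_d)^{-d},\qquad
u(2\pi r_dz)=0\ \Longrightarrow\ \begin{cases}z\in\mathbb Z,&d=1,\\ \|z\|^2\in2\mathbb Z,&d=8,24.\end{cases} \tag{5.1}
$$

For $d=1$, take $F=(1-|\omega|)_+$. For $d=8$ and $d=24$, rescale the functions of Viazovska (2017, Theorem 3) and Cohn et al. (2017, Section 4). Off the indicated spheres, their transforms are $\sin^2(\pi\|z\|^2/2)$ times a positive factor.

The next lemma adapts the linear programming method of Delsarte et al. (1977) and Cohn and Elkies (2003).

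**Lemma 5.2 (Packing bounds).** *Let $F$ be admissible. Let $\chi\ge0$ be smooth with compact support in $(0,1)^d$, and put $\chi_t=\chi(\cdot/t)$. Uniformly over quadratures $m$, as $t\to\infty$,*

$$
t^{-d}\iint u(x-x')\chi_t(x)\chi_t(x')\,m(dx)\,m(dx')\le F(0)\int\chi^2+o(1). \tag{5.2}
$$

*Moreover, (2.2) holds, and $\gamma_d=(2\pi r_d)^{-d}$ for $d\in\{1,8,24\}$.*

*Proof of Lemma 5.2.* The double integral equals $(2\pi)^{-d}\int F|\widehat{\chi_tm}|^2$. On $\|\omega\|\le1-2\epsilon$, Lemma 5.1 with $\beta=1-\epsilon$ shows that $\widehat{\chi_tm}-\hat\chi_t$ decays faster than every power of $t$. This region therefore contributes $t^d\{F(0)\int\chi^2+o(1)\}$.

On $1-2\epsilon<\|\omega\|<1$, the supremum of $F_+$ tends to zero with $\epsilon$, while

$$
\int_{\|\omega\|\le1}|\widehat{\chi_tm}|^2\le C\|\phi*(\chi_tm)\|_2^2\le Ct^d.
$$

The remaining region contributes a nonpositive amount. This proves (5.2).

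Now let $m$ attain $N(t)$. Keep only the diagonal terms in (5.2) and apply Cauchy–Schwarz. The left side is at least $u(0)\,t^d\{\int\chi+o(1)\}^2/N(t)$. Letting $t\to\infty$ and then $\chi\uparrow1$ gives $\gamma_d\ge u(0)/F(0)$, which is the lower bound in (2.2).

For the upper bound, take a lattice with minimal length one and center density $\delta$. By Poisson summation, equal masses on $2\pi$ times its dual form a quadrature with $(4\pi)^{-d}/\delta$ atoms per unit volume. The lattice $\Lambda_d/r_d$ gives $(2\pi r_d)^{-d}$, which matches (5.1). □

## 6 Details of the approximation by finite mixtures

Assumption A holds from now on. Put $\rho=(R\sqrt L)^{1/2}$, so that $\sqrt L\ll\rho\ll R$. Let $\mathcal U=\{x:0<\|x\|<1\}$.

The following estimates are uniform in $z=Rx$, for $x$ in a compact subset of $\mathcal U$. First, $g(z)=n^{-\|x\|^p+o(1)}$. Second, on the complex ball of radius $\rho$ about $z$, Cauchy's estimates give

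$$
\|\nabla V\|\le CL/R=o(\sqrt L),\qquad\|\nabla^2V\|\le CL/R^2=o(1). \tag{6.1}
$$

Third, $\log f_*(y)\sim-b\|y\|^p$ as $\|y\|\to\infty$, because $p<2$. Splitting the integral at $\|y-z\|=\rho$ therefore gives, for fixed $c>0$,

$$
\int e^{-c\|y-z\|^2}f_*(y)^{\pm1}dy\le g(z)^{\pm1}n^{o(1)}. \tag{6.2}
$$

### 6.1 Construction of an approximating mixture

**Lemma 6.1 (Approximation with few atoms).** *For every $\eta>0$ there are probability measures $\tilde G_n$ with $O(K_n)$ atoms $a_j\in B(0,3R)$ such that $h^2(f_*,f_{\tilde G_n})=o(1/n)$ and, for large $n$,*

$$
\sum_j\|a_j\|^2\le R^2K_n\Big(\int\|x\|^2d\nu+\eta\Big).
$$

*Proof of Lemma 6.1.* Fix $\epsilon\in(0,1)$. Choose finitely many disjoint open cubes $O_j$, of diameter at most $\epsilon$ and with closures in $\mathcal U$. Choose strictly smaller concentric open cubes $O_j''\subsetneq O_j'\subsetneq O_j$. We arrange that $\mathcal E=\bar B(0,1+\epsilon)\setminus\bigcup_jO_j''$ has volume at most $C\epsilon$.

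Put $q_j=\sup_{O_j}(1-\|x\|^p)$ and $\Omega_j^2=L(q_j+\epsilon)$. By the definition of $\gamma_d$, there is a quadrature rescaled by $\Omega_j$, say $m_j$, with at most $\gamma_d(R\Omega_j)^d|O_j|$ support points in $RO_j$. Fix $s$ large and $\beta<1$ such that $(1-2/s^2)\beta^2\ge1-\epsilon/4$. Decompose

$$
G_*(d\theta)=\sum_j\int_{RO_j'}\phi_s(\theta-z)\,G_*(d\theta)\,dz+G^\circ(d\theta). \tag{6.3}
$$

The remainder $G^\circ$ is positive and has mass $o(1/n)$ outside $R\mathcal E$. By Lemma 3.2(b), we can replace it with at most $C\epsilon K_n$ atoms in $B(0,3R)$, changing the mixture density by $o(1/n)$ in $L^1$.

In the $j$th term of (6.3), replace $\phi_s(\theta-z)G_*(d\theta)$ with

$$
\mathbf 1\{\|\theta-z\|\le\rho/e\}\,\phi_s(\theta-z)\,g(\theta)\,m_j(d\theta).
$$

For large $n$ this measure is supported in $RO_j$. The resulting total measure has $O(K_n)$ atoms. By a Riemann sum, it satisfies the required bound on $\sum_j\|a_j\|^2$ when $\epsilon$ is small.

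It remains to bound the error of the last replacement. Let $T_z$ be the Taylor polynomial of $t\mapsto g(z+t)$ of degree $J=\lceil10L\rceil$. By (6.1), $|g(z+t)|\le g(z)n^{o(1)}$ for complex $\|t\|\le\rho$. Cauchy's estimates along complex lines give

$$
|T_z(t)-g(z+t)|\le n^{-9}\quad(\|t\|\le\rho/e),\qquad
|T_z(t)|\le g(z)n^{o(1)}e^{J\|t\|^2/\rho^2}\quad(t\in\mathbb C^d).
$$

Here $J/\rho^2\to0$. Hence, both before and after the replacement, we may substitute $T_z$ for $g$ and integrate over all of $\mathbb R^d$. This changes the mixture density by $O(n^{-8})$ in $L^1$.

What remains at the point $y$ is the quadrature error $e_z(y)$ of the entire function $\Psi(t)=\phi(y-z-t)\phi_s(t)T_z(t)$. Shifting the contour from $t$ to $t-i\omega$ gives, for $|\iota|\le d+1$,

$$
|\partial^\iota\hat\Psi(\omega)|\le e^{-\|\omega\|^2}\int\|t-i\omega\|^{|\iota|}|\Psi(t-i\omega)|\,dt
\le g(z)n^{o(1)}e^{-c\|y-z\|^2}e^{-(1-2/s^2)\|\omega\|^2/2}.
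$$

By Lemma 5.1 and the choice of $s$ and $\beta$,

$$
|e_z(y)|\le g(z)\,n^{-(q_j+\epsilon/2)/2+o(1)}e^{-c\|y-z\|^2}.
$$

Since $g(z)\le n^{q_j-1+o(1)}$, (6.2) yields $\int e_z^2/f_*\le n^{-1-\epsilon/2+o(1)}$. Integration over $z$ costs only a power of $L$, by Minkowski's inequality.

The total error in the density is thus $e_1+e_2$, where $\int e_1^2/f_*$ and $\int|e_2|$ are both $o(1/n)$. The squared Hellinger distance is at most $4\int e_1^2/f_*+2\int|e_2|$. Finally, normalizing the measure to have mass one at most doubles $h$. □

### 6.2 Local limits of an accurate mixture

**Lemma 6.2 (Local limits are quadratures).** *Let $G_n$ be deterministic empirical measures with $h^2(f_*,f_{G_n})\le n^{-1+o(1)}$, and let $x_n\to x\in\mathcal U$. Then the measures $m_n^{x_n}$ in (2.3) are vaguely relatively compact, and every limit is a quadrature.*

*Proof of Lemma 6.2.* Write $z=Rx_n$, $\Omega=\Omega_{x_n}$, $q=1-\|x\|^p$ and $v=\nabla V(z)$. Fix $\beta\in[1/2,1)$, and choose $s>1$ with $\tau:=\beta^2s^2/(s^2-1)<1$. We localize with the window

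$$
\varpi(t)=\exp\{v\cdot t-\|t\|^2/(2s^2)\}=n^{o(1)}\exp\{-\|t-s^2v\|^2/(2s^2)\}.
$$

Completing the square shows that $e^{i\omega\cdot t-\|t\|^2/(2s^2)}=(\phi*k_\omega)(t)$, where

$$
|k_\omega(y)|=C_s\exp\Big\{\frac{s^2\|\omega\|^2-\|y\|^2}{2(s^2-1)}\Big\}.
$$

For bounded $k$, with $h=h(f_*,f_{G_n})$, we have

$$
\Big|\int k\,(f_{G_n}-f_*)\Big|\le2h\|k\|_{L^2(f_*)}+h^2\|k\|_\infty.
$$

Apply this to $k_\omega(\cdot-z-s^2v)$ and use (6.2). Uniformly in $\|\omega\|\le\beta\Omega$,

$$
\frac1{g(z)}\Big|\int e^{i\omega\cdot(\theta-z)}\varpi(\theta-z)\,(G_n-G_*)(d\theta)\Big|\le n^{-(1-\tau)q/2+o(1)}. \tag{6.4}
$$

Let $\hat\psi$ be supported in $B(0,\beta)$, and put $\bar m_n(dw)=\varpi(w/\Omega)\,m_n^{x_n}(dw)$. Fourier inversion and (6.4) give

$$
\int\psi\,d\bar m_n=\frac{\Omega^d}{g(z)}\int\psi(\Omega(\theta-z))\,\varpi(\theta-z)\,G_*(d\theta)+o(1), \tag{6.5}
$$

uniformly over translates of $\psi$.

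For $\|t\|>\rho$, the window is smaller than every power of $1/n$. For $\|t\|\le\rho$, (6.1) gives

$$
\varpi(t)\,g(z+t)/g(z)=\exp\{-(1+o(1))\|t\|^2/(2s^2)\}\le1 .
$$

Using translates of $\psi_0$ in (6.5), we see that $\bar m_n$ gives uniformly bounded mass to all unit balls. Dominated convergence in (6.5) gives $\int\psi\,d\bar m_n\to\int\psi$.

Since $\varpi(w/\Omega)\to1$ locally uniformly, $\bar m_n$ and $m_n^{x_n}$ have the same vague limits. By the uniform mass bound, every such limit integrates $\psi$ exactly. As $\beta<1$ was arbitrary, it is a quadrature. □

## 7 Proofs of the exact asymptotics

### 7.1 Number and location of the centroids

We need one more lemma, because the base measure charges little for centroids near the origin.

**Lemma 7.1 (Central region).** *There is $C$ such that, for every sufficiently small fixed $\epsilon>0$, $\nu_n(B(0,\epsilon))\le C\epsilon^d$ w.h.p.*

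*Proof of Lemma 7.1.* Given the data and the other $\theta_j$, the law of $\theta_i$ is proportional to $\phi(y_i-\theta)(\alpha_0H+\sum_{j\ne i}\delta_{\theta_j})(d\theta)$. Its normalizer is at least $c\exp\{-\|y_i\|^2/(2+2/\xi_0)\}$. Hence there is $c>0$ such that, for all large $C_1$,

$$
\Pi_n(\|\theta_i\|<\|y_i\|/C_1)\le Cne^{-c\|y_i\|^2}.
$$

For large $C_1$, a union bound shows that w.h.p. $\|y_i\|\le C_1\max(\|\theta_i\|,\sqrt L)$ for all $i$.

Next, let $\|y\|\le4^{-1/p}R$. Then $\int_{B(y,1)}f_*\ge n^{-1/3}$. On the event of Lemma 4.2, this forces $G(B(y,2\sqrt L))\ge n^{-1/2}$, and hence $f_G(y)\ge n^{-3}$. Given $G$ and the data, the probability that $\|\theta_i-y_i\|>4\sqrt L$ is at most $n^{-8}/f_G(y_i)$.

Take $\epsilon$ with $2C_1\epsilon\le4^{-1/p}$. By the last two paragraphs, w.h.p. every $i$ with $\|\theta_i\|\le2\epsilon R$ satisfies $\|y_i-\theta_i\|\le4\sqrt L$. Cover $B(0,\epsilon R)$ with $C\epsilon^dR^dL^{-d/2}$ cubes of side $\sqrt L$. By Lemma 3.2(a) and a union bound, w.h.p. each contains at most $CL^d$ centroids. □

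*Proof of Theorem 2.3.* The assertions about $\gamma_d$ were proved in Lemma 5.2. Put $Y=(\xi_0/2)\sum_k\|\mu_k\|^2$. Under the prior, the centroids are i.i.d. from $H$ given the partition. For $\epsilon\in(0,1)$,

$$
E_\Pi\,e^{(1-\epsilon)Y}=E_\Pi\,\epsilon^{-d\kappa/2}=\prod_{i=0}^{n-1}\frac{\alpha_0\epsilon^{-d/2}+i}{\alpha_0+i}\le n^{C_\epsilon}.
$$

Apply Markov's inequality and Lemma 4.1, with the measures of Lemma 6.1. W.h.p., $(1-\epsilon)Y\le\Delta_n+(C_\epsilon+1)L$. Because $p<2$, the term $C_0J_nL$ in $\Delta_n$ is $o(R^2K_n)$. Since $\epsilon$ and $\eta$ are arbitrary,

$$
\int\|x\|^2d\nu_n\le\int\|x\|^2d\nu+o_P(1). \tag{7.1}
$$

Every subsequence has a further subsequence along which, almost surely, the error in (7.1) vanishes and the bounds of Lemmas 4.2 and 7.1 hold eventually, the latter for all small rational $\epsilon$. We fix such a realization and argue deterministically.

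Fix $t>0$. The number of support points in an open set is lower semicontinuous under vague convergence. By Lemma 6.2, for large $n$ the cube $Rx+(0,t/\Omega_x)^d$ therefore contains at least $N(t)$ centroids, uniformly for $x$ in compact subsets of $\mathcal U$.

Let $O$ be a cube with closure in $\mathcal U$. Packing $RO$ with disjoint cubes of side $t/\inf_O\Omega_x$ gives

$$
\liminf_n\nu_n(O)\ge\frac{N(t)}{t^d}\,|O|\,\inf_{O}(1-\|x\|^p)^{d/2}.
$$

Take the supremum over $t$, and exhaust open sets by small cubes. We obtain $\liminf_n\nu_n(O)\ge\nu(O)$ for every open $O$.

Together with (7.1) and the Portmanteau theorem, this shows that $\|x\|^2\nu_n\to\|x\|^2\nu$ weakly as finite measures. Lemma 7.1 excludes an atom at the origin, so $\nu_n\to\nu$. The total mass of $\nu$ is a Beta integral, which gives the stated constant. □

### 7.2 Local arrangement of the centroids

The last part of the next proof follows the uniqueness argument of Cohn and Elkies (2003).

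*Proof of Theorem 2.4.* Fix a subsequence and a realization as in the preceding proof. It suffices to let $X$ be uniform on an arbitrary closed annulus in $\mathcal U$.

For a bounded cube $Q$, a centroid $\mu_k$ is counted by $\zeta_n^x(Q)$ for a set of $x$ of volume $(1+o(1))|Q|(R\Omega_{\mu_k/R})^{-d}$. Since $\nu_n\to\nu$, it follows that $E\zeta_n^X(Q)\to\gamma_d|Q|$. With Lemma 6.2, this shows that $(\zeta_n^X,m_n^X)$ is tight.

Let $(\zeta,m)$ be a limit in distribution. Then $m$ is a quadrature, $\zeta$ is integer-valued with $E\zeta(Q)\le\gamma_d|Q|$, and $S:=\operatorname{supp}m$ is contained in $\operatorname{supp}\zeta$.

The pair is stationary. Indeed, for fixed $w$, replacing $X$ with $X+w/(R\Omega_X)$ changes its law by $o(1)$ in total variation. By (6.1), it translates both measures by $-w$, up to a dilation and a scalar factor that tend to one.

Let $\gamma'\le\gamma_d$ be the intensity of $S$. Write $w_x=m\{x\}$ and $S_0=S\cap[0,1)^d$. Integrating $\psi_0$ shows that $m$ has intensity one. Thus $E\sum_{x\in S_0}w_x^2\ge1/\gamma'$ by Cauchy–Schwarz. Now take expectations in (5.2), with the function in (5.1). Stationarity and Fatou's lemma give

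$$
u(0)\,E\sum_{x\in S_0}w_x^2+E\sum_{x\in S_0}\ \sum_{x'\in S\setminus\{x\}}w_xw_{x'}u(x-x')\le F(0)=\frac{u(0)}{\gamma_d}.
$$

All these inequalities must be equalities. Hence $\gamma'=\gamma_d$, and almost surely:

- $\zeta$ is the counting measure of $S$;
- $w_x=1/\gamma_d$ for every $x\in S$;
- $u(x-x')=0$ for distinct $x,x'\in S$.

Put $S'=S/(2\pi r_d)$, which has intensity one. If $d=1$, then (5.1) places $S'$ in a coset of $\mathbb Z$. That coset is also a stationary point set of intensity one, so the two coincide almost surely.

If $d=8$ or $24$, all squared distances in $S'$ are even integers. By polarization, the differences of its points generate an even integral lattice $\Lambda$. Such a lattice has covolume at least one when it has full rank, and density zero otherwise. The coset of $\Lambda$ containing $S'$ is therefore stationary with intensity at most one. It follows that $S'$ is the whole coset and that $\Lambda$ is even unimodular.

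For $d=8$, this forces $\Lambda\cong E_8$. For $d=24$, Poisson summation, self-duality and the quadrature property show that $\Lambda$ has no nonzero vector shorter than $r_{24}=2$. The Leech lattice is the only such even unimodular lattice (Conway and Sloane, 1999). Every limit is thus concentrated on $\mathcal C$. □

## 8 Additional remarks

Theorems 2.3 and 2.4 describe the region $\|\theta\|\asymp R$, which contains almost all of the clusters but a vanishing fraction of the observations. They do not assert lattice order in the center of the data. The approximations are on the scale of $\log n$, and we make no claim about their accuracy at moderate sample sizes.

The exact law uses the fact that the Normal base measure has lighter tails than $G_*$. For Gaussian tails we obtain only the order of $\kappa$. We do not treat an unknown covariance or a prior on $\alpha_0$, and Lemma 2.5 does not cover randomly weighted DP-rich.

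## References

Ascolani, F. (2026). "Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures." *arXiv: 2606.29109*.

Ascolani, F., Lijoi, A., Rebaudo, G., and Zanella, G. (2023). "Clustering consistency with Dirichlet process mixtures." *Biometrika*, 110(2): 551–558.

Cohn, H. and Elkies, N. (2003). "New upper bounds on sphere packings I." *Annals of Mathematics*, 157(2): 689–714.

Cohn, H., Kumar, A., Miller, S. D., Radchenko, D., and Viazovska, M. (2017). "The sphere packing problem in dimension 24." *Annals of Mathematics*, 185(3): 1017–1033.

Conway, J. H. and Sloane, N. J. A. (1999). *Sphere Packings, Lattices and Groups*. Springer, third edition.

Delsarte, P., Goethals, J. M., and Seidel, J. J. (1977). "Spherical codes and designs." *Geometriae Dedicata*, 6: 363–388.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). "Convergence rates of posterior distributions." *The Annals of Statistics*, 28(2): 500–531.

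Ghosal, S. and van der Vaart, A. W. (2001). "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities." *The Annals of Statistics*, 29(5): 1233–1263.

Korwar, R. M. and Hollander, M. (1973). "Contributions to the theory of Dirichlet processes." *The Annals of Probability*, 1(4): 705–711.

Kulis, B. and Jordan, M. I. (2012). "Revisiting k-means: New algorithms via Bayesian nonparametrics." *Proceedings of the 29th International Conference on Machine Learning*.

Lindsay, B. G. (1983). "The geometry of mixture likelihoods: A general theory." *The Annals of Statistics*, 11(1): 86–94.

Ma, Y., Wu, Y., and Yang, P. (2024). "On the best approximation by finite Gaussian mixtures." *arXiv: 2404.08913*.

Miller, J. W. and Harrison, M. T. (2014). "Inconsistency of Pitman–Yor process mixtures for the number of components." *Journal of Machine Learning Research*, 15: 3333–3370.

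Ng, T. L. and Newton, M. A. (n.d.). "Supplementary Material: Random Weighting in Finite or Countable Mixture Models." University of Wisconsin-Madison.

Ohn, I. and Lin, L. (2023). "Optimal Bayesian estimation of Gaussian mixtures with growing number of components." *Bernoulli*, 29(2): 1195–1218.

Polyanskiy, Y. and Wu, Y. (2020). "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models." *arXiv: 2008.08244*.

Rajkowski, Ł. (2019). "Analysis of the maximal a posteriori partition in the Gaussian Dirichlet process mixture model." *Bayesian Analysis*, 14(2): 477–494.

Torquato, S., Zhang, G., and Stillinger, F. H. (2015). "Ensemble theory for stealthy hyperuniform disordered ground states." *Physical Review X*, 5: 021020.

Viazovska, M. (2017). "The sphere packing problem in dimension 8." *Annals of Mathematics*, 185(3): 991–1015.

Yang, C.-Y., Xia, E., Ho, N., and Jordan, M. I. (2019). "Posterior distribution for the number of clusters in Dirichlet process mixture models." *arXiv: 1905.09959*.
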